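\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\calD}{\mathcal D}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\veps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\title[Strict dissipativity without Lagrange multipliers]{Strict dissipativity without Lagrange multipliers for generalized linear-quadratic problems in infinite dimensions}
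\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"une, Philipp and Schaller characterized strict pre-dissipativity of generalized linear-quadratic problems on Hilbert spaces for quadratic storage functions. In the same setting, and for every $\theta\in[0,1]$, we characterize strict pre-dissipativity and strict dissipativity with a storage function that is $\theta$-H\"older at the steady state (bounded near it if $\theta=0$). Their Lagrange multiplier condition, which we show to describe exactly the locally Lipschitz case, is replaced by an integral estimate. If some bounded feedback makes the semigroup bounded and $\theta>0$, the estimate can be replaced by the rate $O(\tau^{-2/(2-\theta)})$ for the error of the steady state problem with quadratic penalty of weight $\tau^2$. If some bounded feedback makes it bounded analytic and $\theta=0$, it can be replaced by integrability of this error. As an application, a problem for the heat equation on the line is strictly dissipative with a $2/3$-H\"older storage function and with no better one.
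\end{abstract}

\maketitle

\section{Introduction}
Dissipativity in the sense of Willems \cite{Will} bounds the growth of a storage function along trajectories by the integral of a supply rate. When the supply rate is the running cost of an optimal control problem (OCP), its strict version is a standard route to the turnpike property and to stability of economic model predictive control \cite{AAR,TZ}. These arguments ask little of the storage function. In the infinite-dimensional theory of Tr\'elat and Zhang \cite{TZ}, for instance, it is only locally bounded and bounded from below.

For linear dynamics and costs with quadratic and linear terms, the finite-dimensional case was treated by Gr\"une and Guglielmi \cite{GG18,GG21}. After first results in Hilbert spaces \cite{GMS}, Gr\"une, Philipp and Schaller \cite[Theorem~9]{GPS} proved that a \emph{quadratic} storage function exists precisely when a Lyapunov form inequality is solvable and the steady state has a Lagrange multiplier. They obtain the multiplier from a closed range assumption on $[A\;B]$ \cite[Theorem~11]{GPS}. The related turnpike property was studied subsequently in \cite{LG,GL}. For quadratic supply rates in finite dimensions it is classical to work with quadratic storage functions \cite{Will,TW}. In infinite dimensions, however, an optimal steady state need not have a multiplier. We are not aware of earlier work that decides strict dissipativity of such problems in that case.

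We do so under the standing assumptions of \cite{GPS}: a $C_0$-semigroup, bounded control and cost operators, and a control weight that dominates the control operator. Theorem~\ref{t:main} gives necessary and sufficient conditions for a storage function that is $\theta$-H\"older at the steady state, for each $\theta\in[0,1]$. The Lyapunov inequality is always necessary, but the multiplier is not. Theorem~\ref{t:static} expresses the condition that replaces it through the error $\kappa(\tau)$ of the penalized steady state problem. If a bounded feedback makes the semigroup bounded and $\theta>0$, the exact condition is $\kappa(\tau)=O(\tau^{-2/(2-\theta)})$. If a bounded feedback makes it bounded analytic and $\theta=0$, the exact condition is $\int_1^\infty\kappa<\infty$. Both conditions on $\kappa$ are sufficient for arbitrary semigroups. The storage functions are obtained by summing saturated approximate multipliers over all time scales.

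Several tools are borrowed. We use the frequency theorem of Likhtarnikov and Yakubovich \cite{LY}, the stabilizability criterion of Tr\'elat, Wang and Xu \cite{TWX}, and a variant of Willems' available storage. The dyadic telescoping in Section~\ref{s:static} is the one familiar from real interpolation \cite{BL} and from martingale approximation \cite{MW}. Rates for $\kappa$ play the part of source conditions in Tikhonov regularization, cf.\ \cite{Neu}.

Section~\ref{s:ocp} fixes the setting. Section~\ref{s:sd} separates the quadratic part of the cost from the linear one. Section~\ref{s:order} contains Theorem~\ref{t:main} and shows that the multiplier condition and the closed range assumption of \cite{GPS} are each necessary in a precise sense. The criteria in terms of $\kappa$ are proved in Section~\ref{s:static}. Section~\ref{s:ex} applies them to the heat equation on $\R^d$ and shows that the hypotheses on the semigroup cannot simply be dropped.

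\section{The optimal control problem}\label{s:ocp}
\textbf{Notation.} The Hilbert spaces $\calH,\calU,\calY,\calZ$ are all real or all complex. The letter $c$ denotes a positive constant that may change from line to line. The class $\calK$ consists of the continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. We put $0^0=1$. An operator $K$ is \emph{coercive} if $\|Ku\|\ge c\|u\|$ for all $u$. A semigroup $T(\cdot)$ with generator $A$ is \emph{bounded analytic} if it is differentiable for $t>0$ and $\sup_{t>0}(\|T(t)\|+t\|AT(t)\|)<\infty$. The pair $(A,C)$ is \emph{exponentially detectable} if $A+GC$ generates an exponentially stable semigroup for some bounded $G$.

\smallskip
\textbf{The OCP.} Let $A$ generate a $C_0$-semigroup $T(\cdot)$ on $\calH$. Let $B\in L(\calU,\calH)$, $C\in L(\calH,\calY)$, $K\in L(\calU,\calZ)$, $z\in\calH$ and $v\in\calU$. We study
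\begin{equation}\label{e:ocp}
\min_{u\in L^2(0,\tau;\calU)}\int_0^\tau\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where
$$
\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2\Re\la z,x\ra+2\Re\la v,u\ra .
$$
As in \cite{GPS}, we assume throughout that for some $c_K>0$
\begin{equation}\label{e:KB}
\|Ku\|\ge c_K\|Bu\|,\qquad u\in\calU.
\end{equation}
For $y=(x,u)\in\calD:=\dom A\times\calU$ we write $Sy=Ax+Bu$. A \emph{steady state} is a pair $(x_e,u_e)\in\ker S$. Given one, set $z_e=z+C^*Cx_e$, $v_e=v+K^*Ku_e$, and
\begin{gather*}
Q(y)=\|Cx\|^2+\|Ku\|^2,\qquad q(y)=\|x\|^2+\|Ku\|^2,\\
\Lambda(y)=\Re\la z_e,x\ra+\Re\la v_e,u\ra .
\end{gather*}
Then $Q\le cq$ and $\ell(x_e+x,u_e+u)-\ell(x_e,u_e)=Q(y)+2\Lambda(y)$.

A \emph{trajectory} on $[0,\tau]$, $\tau\ge0$, is a pair $y=(x,u)$, where $u\in L^2(0,\tau;\calU)$ and $x$ is a mild solution of $\dot x=Ax+Bu$. We associate with it the numbers
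$$
a(y)=\|x(0)\|+\|x(\tau)\|,\qquad E(y)=\int_0^\tau q(y(t))\,dt,\qquad I(y)=\int_0^\tau\Lambda(y(t))\,dt .
$$
Recall that for $h\in\dom A^*$ the function $\la x(\cdot),h\ra$ is absolutely continuous with derivative $\la x,A^*h\ra+\la Bu,h\ra$. Moreover, with $c$ independent of $\tau$ and $y$,
\begin{equation}\label{e:end}
\|x(\tau)\|\le c\big(\|x(0)\|+E(y)^{1/2}\big).
\end{equation}
Indeed, variation of constants and \eqref{e:KB} give $\|x(\tau)\|\le c(\|x(t)\|+E(y)^{1/2})$ whenever $0\le\tau-t\le1$. Take $t=0$ if $\tau\le1$, and average over $t\in[\tau-1,\tau]$ otherwise.

\section{Strict pre-dissipativity and the Lyapunov inequality}\label{s:sd}
Since storage functions need not be differentiable, we use the integral form of the dissipation inequality. For $C^1$-functions it agrees with the differential form by \cite[Lemma~3]{GPS}.

\begin{defn}
The OCP \eqref{e:ocp} is \emph{strictly pre-dissipative} at the steady state $(x_e,u_e)$ with \emph{storage function} $V:\calH\to\R$ if there is $\alpha\in\calK$ such that all trajectories satisfy
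$$
V(x(\tau))-V(x(0))\le\int_0^\tau\big[\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|)\big]\,dt .
$$
It is \emph{strictly dissipative} if, in addition, $V$ is bounded from below. For $\theta\in[0,1]$, we say that $V$ has \emph{order $\theta$} if $|V(x)-V(x_e)|\le c\|x-x_e\|^\theta$ in a neighborhood of $x_e$.
\end{defn}

Order $0$ means that $V$ is bounded near $x_e$, and every order implies order $0$. Constant trajectories show that $(x_e,u_e)$ must minimize $\ell$ on $\ker S$. In the proofs we replace $V$ by $V(x_e+\cdot)-V(x_e)$. The dissipation inequality then reads
\begin{equation}\label{e:diss}
V(x(\tau))-V(x(0))\le\int_0^\tau\big[Q(y)-\alpha(\|x\|)\big]\,dt+2I(y).
\end{equation}

We shall refer to the Lyapunov condition
\begin{equation}\tag{L}\label{L}
\begin{gathered}
\exists\,P=P^*\in L(\calH),\ m>0\quad\forall x\in\dom A:\\
\|Cx\|^2-2\Re\la Ax,Px\ra\ge m\|x\|^2,
\end{gathered}
\end{equation}
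and to the multiplier condition
\begin{equation}\tag{M}\label{M}
\exists\,w\in\dom A^*:\qquad A^*w=z_e,\quad B^*w=v_e .
\end{equation}
By \cite[Theorem~9]{GPS}, \eqref{L} and \eqref{M} together are equivalent to strict pre-dissipativity with a \emph{quadratic} storage function, that is, one of the form $\la P_0x,x\ra+2\Re\la w_0,x\ra$ with $P_0$ bounded and self-adjoint. By \cite[Theorem~17]{GPS}, exponential detectability of $(A,C)$ implies \eqref{L} with some $P\ge0$.

To handle the linear terms separately, we call $W:\calH\to\R$ an \emph{$\veps$-corrector} if it is bounded from below and all trajectories satisfy
$$
W(x(\tau))-W(x(0))\le\veps E(y)+2I(y).
$$

\begin{lem}\label{l:split}
Let \eqref{L} hold. Then there are $\gamma,\veps>0$ such that, for every $\veps$-corrector $W$, the function $V(x)=\gamma\la Px,x\ra+W(x)$ satisfies \eqref{e:diss} with $\alpha(r)=\veps r^2$. It is bounded from below if $P\ge0$. Furthermore,
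\begin{equation}\label{e:qQ}
q(y)\le c\big(Q(y)+\|Sy\|^2\big),\qquad y\in\calD.
\end{equation}
\end{lem}
\begin{proof}
We argue as in the proof of \cite[Theorem~9]{GPS}. For $\gamma\in(0,1]$ and $y\in\calD$,
\begin{align*}
Q(y)-2\gamma\Re\la Sy,Px\ra
&\ge\gamma m\|x\|^2+\|Ku\|^2-2\gamma c_K^{-1}\|P\|\|Ku\|\|x\|\\
&\ge\big(\gamma m-2\gamma^2c_K^{-2}\|P\|^2\big)\|x\|^2+\tfrac12\|Ku\|^2 .
\end{align*}
For small $\gamma$ this is at least $2\veps q(y)$ with some $\veps>0$, and \eqref{e:qQ} follows by Young's inequality. Integrating along classical solutions and approximating mild ones gives
$$
\gamma\la Px(\tau),x(\tau)\ra-\gamma\la Px(0),x(0)\ra\le\int_0^\tau Q(y)\,dt-2\veps E(y).
$$
It remains to add the inequality for $W$.
\end{proof}

Next we show that \eqref{L} cannot be avoided by passing to irregular storage functions. We need \cite[Theorem~3]{TWX}, applied to $(A^*,C^*)$: the pair $(A,C)$ is exponentially detectable if and only if there are $\tau,c>0$ and $\delta\in(0,1)$ with
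\begin{equation}\label{e:twx}
\|T(\tau)x\|\le\delta\|x\|+c\|CT(\cdot)x\|_{L^2(0,\tau;\calY)},\qquad x\in\calH.
\end{equation}

\begin{prop}\label{p:L}
If \eqref{e:ocp} is strictly pre-dissipative with a storage function $V$ of order $0$, then \eqref{L} holds. If $V$ is also bounded from below, then $(A,C)$ is exponentially detectable.
\end{prop}
\begin{proof}
Let $|V(x)|\le c_0$ for $\|x\|\le\rho$. Adding \eqref{e:diss} for the two trajectories $(\pm T(\cdot)x_0,0)$ removes the linear terms and gives
\begin{equation}\label{e:sym}
\int_0^\tau\alpha(\|T(t)x_0\|)\,dt\le2c_0+\int_0^\tau\|CT(t)x_0\|^2\,dt
\end{equation}
whenever $\|x_0\|\le\rho$ and $\|T(\tau)x_0\|\le\rho$. We claim that for some $\mu>0$
\begin{equation}\label{e:hautus}
\|(i\omega-A)x\|^2+\|Cx\|^2\ge2\mu\|x\|^2,\qquad\omega\in\R,\ x\in\dom A,
\end{equation}
where real spaces are complexified. Otherwise there are $\omega_n\in\R$ and $x_n\in\dom A$ with $\|x_n\|=\rho/2$, $(i\omega_n-A)x_n\to0$ and $Cx_n\to0$. Then $T(t)x_n-e^{i\omega_nt}x_n\to0$ uniformly on each interval $[0,\tau]$. Apply \eqref{e:sym} to $x_n$, or in the real case to its real and imaginary parts and add. In the limit we obtain $\tau\alpha(\rho/3)\le4c_0$ for every $\tau$, which is impossible. Thus \eqref{e:hautus} holds, and Lemma~\ref{l:freq} in the appendix yields \eqref{L}.

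Now let $V$ be bounded from below. After enlarging $c_0$ we have $V\ge-c_0$, so \eqref{e:sym} holds for all $\|x_0\|\le\rho$ and all $\tau$. Suppose that \eqref{e:twx} fails for $\delta=\frac12$ and $\tau=c=n$, for every positive integer $n$. After scaling we find $x_n$ with
$$
\|T(n)x_n\|=\rho/2,\qquad\|x_n\|\le\rho,\qquad\|CT(\cdot)x_n\|_{L^2(0,n;\calY)}\le\rho/n .
$$
By \eqref{e:sym}, there are $t_n\in[0,n]$ with $T(t_n)x_n\to0$. Choose $\lambda_n\to\infty$ such that $0<\lambda_n\le n$ and $\xi_n:=\lambda_nT(t_n)x_n$ has norm at most $\rho$. With $\tau_n=n-t_n$, a second use of \eqref{e:sym} gives
$$
\int_0^{\tau_n}\alpha(\|T(t)\xi_n\|)\,dt\le2c_0+\rho^2,\qquad\text{whereas}\qquad\|T(\tau_n)\xi_n\|\to\infty .
$$
Fix $\sigma>0$. As $T(\cdot)$ is bounded on $[0,\sigma]$, for large $n$ we must have $\tau_n>\sigma$ and $\|T(t)\xi_n\|\ge\rho$ on $[\tau_n-\sigma,\tau_n]$. Hence $\sigma\alpha(\rho)\le2c_0+\rho^2$ for all $\sigma$, a contradiction.
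\end{proof}

\begin{rem}
Taking $z=0$, $v=0$ and $W=0$, we see that \eqref{L} with $P\ge0$ implies exponential detectability without the condition $\ran C^*\subset\ran P$ of \cite[Theorem~17]{GPS}. This by-product rests on \cite{TWX}. In general Banach spaces, a Lyapunov function in dissipation form need not imply exponential detectability \cite{CMW}.
\end{rem}

\section{Storage functions of order $\theta$}\label{s:order}
Under \eqref{M} we have $I(y)=\Re\la w,x(\tau)-x(0)\ra$, and hence $|I(y)|\le\|w\|a(y)$. We relax this bound by interpolating with $E(y)$. For $\theta\in[0,1]$ put $\beta=\theta/(2-\theta)$ and consider the estimate
\begin{equation}\tag{I$_\theta$}\label{I}
|I(y)|\le c\,a(y)^\beta\big(a(y)^2+E(y)\big)^{(1-\beta)/2},
\end{equation}
required for all trajectories $y$ with one constant $c$, independent of the horizon $\tau$.

\begin{thm}\label{t:main}
For $\theta\in[0,1]$ and a steady state $(x_e,u_e)$ the following hold.
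\begin{enumerate}
\item[\rm(a)] The OCP \eqref{e:ocp} is strictly pre-dissipative at $(x_e,u_e)$ with a storage function of order $\theta$ if and only if \eqref{L} and \eqref{I} hold.
\item[\rm(b)] It is strictly dissipative at $(x_e,u_e)$ with a storage function of order $\theta$ if and only if $(A,C)$ is exponentially detectable and \eqref{I} holds.
\end{enumerate}
In both cases one can take $\alpha(r)=\veps r^2$ and a storage function that is bounded on bounded sets.
\end{thm}
\begin{proof}
We abbreviate $a=a(y)$, $E=E(y)$ and $I=I(y)$.

\emph{Necessity.} By Proposition~\ref{p:L}, only \eqref{I} has to be shown. Let $|V(x)|\le c\|x\|^\theta$ for $\|x\|\le\rho$, and apply \eqref{e:diss} to $\pm sy$ with $s>0$. If $a=0$, then $2s|I|\le cs^2E$ for all $s$, so $I=0$. If $a>0$ and $sa\le\rho$, then
$$
|I|\le c\big(sE+s^{\theta-1}a^\theta\big).
$$
The choice $s=\rho a^\beta(a^2+E)^{-(1+\beta)/2}$ satisfies $sa\le\rho$. Since $\theta-\beta(1-\theta)=\beta$ and $(1+\beta)(1-\theta)=1-\beta$, it makes both terms at most $ca^\beta(a^2+E)^{(1-\beta)/2}$.

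\emph{Sufficiency.} Let $\veps$ be as in Lemma~\ref{l:split}, where we take $P\ge0$ in case (b). It suffices to construct an $\veps$-corrector that has order $\theta$ at $0$ and is bounded on bounded sets. From \eqref{I}, Young's inequality and $2\beta/(1+\beta)=\theta$ we obtain
$$
2|I|\le ca+ca^\beta E^{(1-\beta)/2}\le\tfrac\veps2E+\psi(\|x(0)\|)+\psi(\|x(\tau)\|),
$$
where $\psi(r)=c_1(r+r^\theta)$ with a suitable $c_1$. By \eqref{e:end} there is $c_2$ such that
$$
\psi(\|x(\tau)\|)\le\tfrac\veps2E+c_2\big(1+\|x(0)\|\big).
$$
With $\chi=\min\{\psi,c_2\}$ it follows that $\psi(\|x(\tau)\|)\le\chi(\|x(\tau)\|)+\frac\veps2E+c_2\|x(0)\|$. Therefore
\begin{equation}\label{e:gain}
-2I-\veps E-\chi(\|x(\tau)\|)\le\psi(\|x(0)\|)+c_2\|x(0)\| .
\end{equation}
Let $W(x_0)$ be the supremum of the left-hand side of \eqref{e:gain} over all $\tau\ge0$ and all trajectories on $[0,\tau]$ starting at $x_0$. The choice $\tau=0$ and \eqref{e:gain} give
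$$
-\chi(\|x_0\|)\le W(x_0)\le\psi(\|x_0\|)+c_2\|x_0\| .
$$
Thus $W\ge-c_2$, $W$ is bounded on bounded sets, and $W$ has order $\theta$ at $0$. Finally, a trajectory $y$ on $[0,\tau]$ can be continued by any trajectory starting at $x(\tau)$. This shows $W(x(0))\ge-2I(y)-\veps E(y)+W(x(\tau))$, so $W$ is an $\veps$-corrector.
\end{proof}

The following theorem locates the multiplier condition in this scale. It covers in particular all $C^1$ storage functions, the class admitted in \cite[Definition~1]{GPS}.

\begin{thm}\label{t:lip}
For a steady state $(x_e,u_e)$ the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] The OCP \eqref{e:ocp} is strictly pre-dissipative at $(x_e,u_e)$ with a storage function that is Lipschitz continuous in a neighborhood of $x_e$.
\item[\rm(ii)] It is strictly pre-dissipative at $(x_e,u_e)$ with a quadratic storage function.
\item[\rm(iii)] Conditions \eqref{L} and \eqref{M} hold.
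\end{enumerate}
The same is true for strict dissipativity, with \eqref{L} replaced by exponential detectability of $(A,C)$.
\end{thm}
\begin{proof}
(ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii). By Proposition~\ref{p:L} we only need \eqref{M}. Let $V$ have Lipschitz constant $c_V$ near $0$, and let $y=(\xi,\eta)\in\calD$ with $\xi$ small. The solution starting at $\xi$ with constant control $\eta$ is $x(t)=\xi+\int_0^tT(s)Sy\,ds$. Dividing \eqref{e:diss} by $\tau$ and letting $\tau\to0$ gives $-c_V\|Sy\|\le Q(y)+2\Lambda(y)$. Applying this to $\pm sy$ and letting $s\to0$, we get
\begin{equation}\label{e:calm}
|\Lambda(y)|\le c\|Sy\|,\qquad y\in\calD.
\end{equation}
By the theorems of Hahn--Banach and Riesz there is $w\in\calH$ with $\Lambda(y)=\Re\la w,Sy\ra$ on $\calD$. This is \eqref{M}.

(iii)$\Rightarrow$(ii). For $\delta>0$ let $W(x)=2\Re\la x,w\ra+\delta|\la x,w\ra|^2\ge-1/\delta$. Along trajectories, \eqref{e:KB} gives $|\frac d{dt}\la x,w\ra|\le cq(y)^{1/2}$, so $\frac d{dt}W(x)\le2\Lambda(y)+c\delta q(y)$. Hence $W$ is an $\veps$-corrector for small $\delta$, and Lemma~\ref{l:split} applies.
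\end{proof}

We also obtain a converse to \cite[Theorem~11]{GPS}.

\begin{cor}\label{c:closed}
Let $K$ be coercive. Then the following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] For all $(z,v)$, the OCP \eqref{e:ocp} is strictly pre-dissipative at some steady state with a quadratic storage function.
\item[\rm(ii)] For all $(z,v)$ in a non-meager subset of $\calH\times\calU$, it is strictly pre-dissipative at some steady state with a storage function of order $0$.
\item[\rm(iii)] Condition \eqref{L} holds and $\ran[A\;B]$ is closed.
\end{enumerate}
\end{cor}
\begin{proof}
(iii)$\Rightarrow$(i) is \cite[Theorem~11]{GPS}, and (i)$\Rightarrow$(ii) is clear. Assume (ii). Then \eqref{L} holds, and by \eqref{e:qQ} the form $Q$ is coercive on the closed subspace $\ker S$. So $\ell$ has a unique minimizer on $\ker S$, which depends linearly and boundedly on $(z,v)$ and vanishes for $(z,v)\perp\ker S$. It is the steady state in (ii). Define $\Lambda$ with respect to this minimizer. Then $I(y)$ is a bounded real-linear functional of $(z,v)$ for each trajectory $y$. Theorem~\ref{t:main} and the Banach--Steinhaus theorem give
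$$
|I(y)|\le c\|(z,v)\|\big(a(y)^2+E(y)\big)^{1/2}
$$
for all $(z,v)$ and all $y$. If $\ran S$ is not closed, there are unit vectors $y_n=(\xi_n,\eta_n)\in\calD\cap(\ker S)^\perp$ with $Sy_n\to0$. Take $(z,v)=y_n$, so that $(z_e,v_e)=y_n$, and the trajectory starting at $\xi_n$ with constant control $\eta_n$. Its distance from $y_n$ tends to zero uniformly on $[0,\tau]$. In the limit, $\tau\le c(1+\tau)^{1/2}$ for all $\tau$, which is absurd.
\end{proof}

\section{Strict dissipativity and the penalized steady state problem}\label{s:static}
Condition \eqref{I} involves all trajectories. We now replace it by a condition on the static quantity
$$
\kappa(\tau):=\ell(x_e,u_e)-\inf_{(x,u)\in\calD}\big\{\ell(x,u)+\tau^2\|Ax+Bu\|^2\big\}\in[0,\infty],\qquad\tau\ge1 .
$$
The function $\kappa$ is non-increasing. With the seminorm $\|y\|_\tau=(Q(y)+\tau^2\|Sy\|^2)^{1/2}$ we have $\kappa(\tau)=\sup_{y\in\calD}(-2\Lambda(y)-\|y\|_\tau^2)$. Optimizing over real multiples of $y$ shows that
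\begin{equation}\label{e:kappa}
\kappa(\tau)^{1/2}=\sup\big\{\Lambda(y):y\in\calD,\ \|y\|_\tau\le1\big\}.
\end{equation}
In particular, $\kappa$ is either finite everywhere or infinite everywhere. We put $r_j=\kappa(2^j)^{1/2}$ for $j\ge0$. By monotonicity,
\begin{equation}\label{e:dyadic}
\int_1^\infty\kappa(\tau)\,d\tau<\infty\quad\Longleftrightarrow\quad\sum_{j\ge0}2^jr_j^2<\infty .
\end{equation}

The first proposition holds for every semigroup.

\begin{prop}\label{p:build}
If $\int_1^\infty\kappa(\tau)\,d\tau<\infty$, then for each $\veps>0$ there is a bounded, uniformly continuous $\veps$-corrector $W$. If $\kappa(\tau)=O(\tau^{-2/(2-\theta)})$ with $0<\theta<1$, then $W$ can be chosen $\theta$-H\"older continuous on $\calH$.
\end{prop}
\begin{proof}
\emph{Step 1: approximate multipliers.} By \eqref{e:kappa}, the map $(Cx,Ku,2^jSy)\mapsto\Lambda(y)$ is a well-defined real-linear functional of norm $r_j$ on a subspace of $\calY\times\calZ\times\calH$. Extend it with the same norm and represent it by a vector. Let $w_j$ be $2^j$ times the third component of this vector. Then
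$$
\|w_j\|\le2^jr_j,\qquad|\Lambda(y)-\Re\la w_j,Sy\ra|\le r_jQ(y)^{1/2},\quad y\in\calD.
$$
Taking $u=0$ shows that $w_j\in\dom A^*$. Set $h_0=w_0$, $h_j=w_j-w_{j-1}$ for $j\ge1$, and
$$
\Lambda_j(y)=\Re\la A^*h_j,x\ra+\Re\la B^*h_j,u\ra,\qquad y\in\calH\times\calU .
$$
Since $\calD$ is dense and $r_j\to0$, we have $\Lambda=\sum_j\Lambda_j$ pointwise. Let $s_0=c$ and $s_j=c(r_{j-1}+2^{-j})$ for $j\ge1$. For large $c$,
\begin{equation}\label{e:hj}
\|h_j\|\le2^js_j,\qquad|\Lambda_j(y)|\le s_jq(y)^{1/2},\qquad j\ge0,
\end{equation}
where \eqref{e:KB} is used for $j=0$. By \eqref{e:dyadic}, $\sum_j2^js_j^2<\infty$. We pass to the majorant $\rho_j=\sup_{k\ge j}2^{(k-j)/4}s_k\ge s_j$. It satisfies $0<\rho_{j+1}\le2^{-1/4}\rho_j$ and
$$
\sum_j2^j\rho_j^2\le\sum_k2^ks_k^2\sum_{j\le k}2^{-(k-j)/2}<\infty .
$$

\emph{Step 2: saturation.} Fix $\varphi\in C^1(\R)$ with $\varphi(t)=t$ on $[-1,1]$, $0\le\varphi'\le1$ and $|\varphi|\le2$. Let $N=14/\veps$, $\sigma_j=N2^j\rho_j^2$, and
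$$
W(x)=2\sum_{j\ge0}\sigma_j\,\varphi\Big(\frac{\Re\la h_j,x\ra}{\sigma_j}\Big).
$$
Since $\sum_j\sigma_j<\infty$, this is a uniformly convergent series of bounded Lipschitz functions. So $W$ is bounded and uniformly continuous.

Along a trajectory, the $j$-th term of the sum has derivative $\varphi_j'\Lambda_j(y)$, where $\varphi_j'=\varphi'(\Re\la h_j,x\ra/\sigma_j)$. If $\varphi_j'\ne1$, then $|\Re\la h_j,x\ra|>\sigma_j$, and \eqref{e:hj} forces $\|x\|>N\rho_j$. As $(1-2^{-1/4})^{-1}<7$, we obtain
$$
\sum_j|\varphi_j'-1|\,|\Lambda_j(y)|\le q(y)^{1/2}\sum_{j:\,N\rho_j<\|x\|}\rho_j\le\frac7N\|x\|\,q(y)^{1/2}\le\frac\veps2q(y).
$$
Sum and time integral may be interchanged because $\sum_j\rho_j<\infty$. Hence
$$
\big|W(x(\tau))-W(x(0))-2I(y)\big|\le\veps E(y),
$$
and $W$ is an $\veps$-corrector.

\emph{Step 3: H\"older continuity.} Let $p=1/(2-\theta)\in(\frac12,1)$ and $\kappa(\tau)=O(\tau^{-2p})$. Then $s_j=O(2^{-pj})$ and thus $\rho_j=O(2^{-pj})$. For $\delta=\|x-x'\|\in(0,1]$ choose $J\ge0$ with $2^{-p(J+1)}<\delta\le2^{-pJ}$. Using the Lipschitz bound for $j\le J$ and the uniform bound for $j>J$, we find
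$$
|W(x)-W(x')|\le c\,\delta\sum_{j\le J}2^{(1-p)j}+c\sum_{j>J}2^{(1-2p)j}\le c\,2^{(1-2p)J}\le c\,\delta^{2-1/p}=c\,\delta^\theta .
$$
For $\delta>1$ the estimate follows from the boundedness of $W$.
\end{proof}

For the converse we turn approximate steady states into true trajectories. Given $F\in L(\calH,\calU)$, let $T_F(\cdot)$ be the semigroup generated by $A_F=A+BF$, and write $\Gamma x=(x,Fx)$. Note that $\Gamma T_F(\cdot)x_0$ is a trajectory for every $x_0\in\calH$.

\begin{prop}\label{p:conv}
Let \eqref{L} hold and let $F\in L(\calH,\calU)$.
\begin{enumerate}
\item[\rm(a)] If $T_F(\cdot)$ is bounded and \eqref{I} holds for some $\theta\in[0,1]$, then $\kappa(\tau)=O(\tau^{-2/(2-\theta)})$.
\item[\rm(b)] If $T_F(\cdot)$ is bounded analytic and {\rm(I$_0$)} holds, then $\int_1^\infty\kappa(\tau)\,d\tau<\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $p=1/(2-\theta)$, so that $(1-\beta)/2=1-p$, and let $\tau\ge1$. By \eqref{I}, a trajectory $y$ on $[0,t]$ with $t\le\tau$ and $q(y(\cdot))\le R^2$ satisfies
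\begin{equation}\label{e:flat}
|I(y)|\le cR\,\tau^{1-p}.
\end{equation}
Let $\bar y\in\calD$, $f=S\bar y$ and $e(t)=\int_0^tT_F(s)f\,ds$. Applied to $\Gamma T_F(\cdot)f$, the estimate \eqref{e:flat} gives
$$
|\Lambda(\Gamma e(t))|\le c\,\tau^{1-p}\|f\|\le c\,\tau^{-p}\|\bar y\|_\tau,\qquad0\le t\le\tau .
$$
Since $\dot e=A_Fe+f$, the function $y(t)=\bar y+\Gamma e(t)$ is a trajectory. On $[0,\tau]$ it satisfies $q(y(t))^{1/2}\le q(\bar y)^{1/2}+c\tau\|f\|\le c\|\bar y\|_\tau$, by \eqref{e:qQ}. Using \eqref{e:flat} once more,
$$
\tau|\Lambda(\bar y)|=\Big|I(y)-\int_0^\tau\Lambda(\Gamma e(t))\,dt\Big|\le c\,\tau^{1-p}\|\bar y\|_\tau .
$$
Now \eqref{e:kappa} yields $\kappa(\tau)\le c\tau^{-2p}$.

(b) By (a), $\kappa$ is finite. We build one trajectory for each time scale and superpose them.

\emph{Step 1: one scale.} Fix a real $g\in C_c^\infty(0,1)$ with $\int g=1$, extended by zero, and put $g_j(t)=g(2^{-j}t)$. By \eqref{e:kappa} there is $\bar y_j=(\xi_j,\eta_j)\in\calD$ with $\|\bar y_j\|_{2^j}\le1$ and $\Lambda(\bar y_j)\ge r_j/2$. With $f_j=S\bar y_j$ we have $2^j\|f_j\|\le1$ and, by \eqref{e:qQ}, $q(\bar y_j)\le c$. Here and below $c$ does not depend on $j$. Let $e_j$ be the mild solution of
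$$
\dot e_j=A_Fe_j+k_j,\qquad e_j(0)=-2^jf_j,\qquad\text{where }k_j=g_jf_j-\dot g_j\xi_j .
$$
Then $y_j=g_j\bar y_j+\Gamma e_j$ is a trajectory on every interval $[0,t]$. The function $k_j$ is supported in $[0,2^j]$ and satisfies $\int k_j=-e_j(0)$ and $\int\|k_j\|\le c$. Hence $\|e_j(t)\|\le c$ for all $t$. For $t\ge2^{j+1}$, analyticity gives
$$
\|e_j(t)\|=\Big\|\int_0^{2^j}\big(T_F(t-s)-T_F(t)\big)k_j(s)\,ds\Big\|\le c\,\frac{2^j}t .
$$
Altogether,
\begin{equation}\label{e:decay}
q(y_j(t))^{1/2}\le c\,\frac{2^j}{2^j+t},\qquad t\ge0 .
\end{equation}
The primitive $d_j(t)=\int_0^te_j(s)\,ds$ solves $\dot d_j=A_Fd_j+e_j(0)+\int_0^tk_j$, and the inhomogeneity vanishes for $t\ge2^j$. Therefore
\begin{equation}\label{e:mean}
\int_0^t\Lambda(y_j(s))\,ds=2^j\Lambda(\bar y_j)+\Lambda\big(\Gamma T_F(t-2^j)d_j(2^j)\big),\qquad t\ge2^j .
\end{equation}

\emph{Step 2: superposition.} Fix $n$, let $\Sigma_n=\sum_{j\le n}2^jr_j^2$, and consider $y=\sum_{j\le n}r_jy_j$ on $[0,t]$ with $t\ge2^n$. By \eqref{e:decay} and the Cauchy--Schwarz inequality, $a(y)\le c\sum_{j\le n}r_j\le c\Sigma_n^{1/2}$. Further,
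$$
\int_0^\infty\frac{2^j2^k\,ds}{(2^j+s)(2^k+s)}\le2\,(1+|j-k|)\,2^{-|j-k|/2}\,2^{j/2}2^{k/2}.
$$
Since $\sum_{l\ge0}(1+l)2^{-l/2}<\infty$, it follows that $E(y)\le c\Sigma_n$. These constants do not depend on $n$ or $t$. By \eqref{e:mean}, there is $\zeta\in\calH$, independent of $t$, such that
$$
I(y)\ge\tfrac12\Sigma_n+b(t-2^n),\qquad b(s):=\Lambda(\Gamma T_F(s)\zeta).
$$
Thus (I$_0$) gives $\frac12\Sigma_n\le c\Sigma_n^{1/2}+|b(t-2^n)|$. The function $b$ is real and continuous, and $\int_0^\tau b=O(\tau^{1/2})$ by \eqref{e:flat}. Consequently $\liminf_{s\to\infty}|b(s)|=0$. We conclude that $\Sigma_n$ is bounded in $n$, and \eqref{e:dyadic} finishes the proof.
\end{proof}

\begin{thm}\label{t:static}
Let $(x_e,u_e)$ be a steady state and $F\in L(\calH,\calU)$.
\begin{enumerate}
\item[\rm(a)] Let $A+BF$ generate a bounded semigroup and let $0<\theta\le1$. The OCP \eqref{e:ocp} is strictly pre-dissipative at $(x_e,u_e)$ with a storage function of order $\theta$ if and only if \eqref{L} holds and
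$$
\kappa(\tau)=O\big(\tau^{-2/(2-\theta)}\big),\qquad\tau\to\infty .
$$
The storage function can then be chosen $\theta$-H\"older continuous on bounded sets, and quadratic if $\theta=1$.
\item[\rm(b)] Let $A+BF$ generate a bounded analytic semigroup. The OCP \eqref{e:ocp} is strictly pre-dissipative at $(x_e,u_e)$ with a storage function of order $0$ if and only if \eqref{L} holds and
$$
\int_1^\infty\kappa(\tau)\,d\tau<\infty .
$$
The storage function can then be chosen uniformly continuous on bounded sets.
\end{enumerate}
Both statements hold for strict dissipativity, with \eqref{L} replaced by exponential detectability of $(A,C)$. The ``if'' parts need no assumption on $A+BF$.
\end{thm}
\begin{proof}
Necessity follows from Theorem~\ref{t:main} and Proposition~\ref{p:conv}. For $\theta<1$ and in (b), sufficiency follows from Proposition~\ref{p:build} and Lemma~\ref{l:split}. If $\kappa(\tau)=O(\tau^{-2})$, then \eqref{e:kappa} gives $|\Lambda(y)|\le c\tau^{-1}\|y\|_\tau$. Letting $\tau\to\infty$ we obtain \eqref{e:calm}, hence \eqref{M}, and Theorem~\ref{t:lip} applies.
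\end{proof}

\section{Examples}\label{s:ex}
In all examples $C=I$ and $K=1$, so that $(A,C)$ is exponentially detectable and \eqref{L} holds with $P=0$.

\begin{ex}[Heat equation on $\R^d$]
Let $\calH=L^2(\R^d;\R)$ and $\calU=\R$, and consider
$$
\dot x=\Delta x+bu,\qquad\ell(x,u)=\|x\|^2+u^2-2u,
$$
where $b\in L^1(\R^d)\cap L^2(\R^d)$ and $\int b\ne0$. The semigroup is bounded analytic. Minimizing frequency by frequency, with the unitary Fourier transform, gives
$$
\min_x\big(\|x\|^2+\tau^2\|\Delta x+bu\|^2\big)=u^2\Phi(\tau),\qquad\Phi(\tau)=\int_{\R^d}\frac{|\hat b(\omega)|^2}{\tau^{-2}+|\omega|^4}\,d\omega .
$$
The function $\hat b$ is continuous, bounded and square integrable, and $\hat b(0)\ne0$. For $d\le4$ we therefore have $\Phi(\infty)=\infty$, and $(0,0)$ is the only steady state. For $d\ge5$ the steady state with control $u$ has cost $u^2(1+\Phi(\infty))-2u$. In both cases there is a unique optimal steady state, at which
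$$
\kappa(\tau)=\frac1{1+\Phi(\tau)}-\frac1{1+\Phi(\infty)} .
$$
We write $\asymp$ for equality up to bounded factors as $\tau\to\infty$. The substitution $\omega=\tau^{-1/2}\omega'$ shows that $\Phi(\tau)\asymp\tau^{2-d/2}$ for $d\le3$ and $\Phi(\tau)\asymp\log\tau$ for $d=4$. For $d\ge5$ we apply the same substitution to
$$
\Phi(\infty)-\Phi(\tau)=\int_{\R^d}\frac{|\hat b(\omega)|^2}{|\omega|^4(1+\tau^2|\omega|^4)}\,d\omega .
$$
Theorem~\ref{t:static} then gives the following complete answer.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
$d$ & $\kappa(\tau)\asymp$ & strictly dissipative with order $\theta$\\\hline
$1,\ 7$ & $\tau^{-3/2}$ & if and only if $\theta\le2/3$\\
$2,\ 6$ & $\tau^{-1}$ & for no $\theta\in[0,1]$\\
$3,\ 5$ & $\tau^{-1/2}$ & for no $\theta\in[0,1]$\\
$4$ & $1/\log\tau$ & for no $\theta\in[0,1]$\\
$8$ & $\tau^{-2}\log\tau$ & if and only if $\theta<1$\\
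$\ge9$ & $\tau^{-2}$ & for all $\theta\in[0,1]$
\end{tabular}
\end{center}
A quadratic storage function exists only for $d\ge9$. For $d=1,7,8$ the problem is strictly dissipative with a H\"older continuous storage function, although it has no $C^1$ storage function.
\end{ex}

In the remaining examples $\calU=\C$, $B=0$ and $v=0$, and the steady state is $(0,0)$.

\begin{ex}[All exponents occur, and analyticity matters]\label{x:mult}
Let $\calH=L^2(0,1;\C)$ and $z(s)=s^\nu$ with $0\le\nu<\frac12$. Let $A$ be multiplication by $-s$ or by $is$. Both semigroups are contractive, and in both cases
$$
\kappa(\tau)=\int_0^1\frac{s^{2\nu}}{1+\tau^2s^2}\,ds\asymp\tau^{-1-2\nu}.
$$
For $\nu>0$ the best possible order is thus $4\nu/(1+2\nu)$, which takes every value in $(0,1)$.

Now let $\nu=0$, so that $\kappa$ is not integrable. For multiplication by $-s$, Theorem~\ref{t:static}(b) excludes a storage function of order $0$. For multiplication by $is$, Plancherel's theorem gives $\int_0^1|\int_0^\tau e^{ist}\,dt|^2\,ds\le2\pi\tau$. Since $E(y)\ge\tau\|x(0)\|^2$, we get $|I(y)|\le(2\pi E(y))^{1/2}$, and Theorem~\ref{t:main} provides such a storage function. Hence $\kappa$ alone cannot decide the case $\theta=0$ for bounded semigroups.
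\end{ex}

\begin{ex}[Boundedness matters]
Let $\calH=\bigoplus_{n\ge1}\C^n$ and $A=\bigoplus_nA_n$, where $A_n=J_n-\frac12$ and $J_n(\xi_1,\dots,\xi_n)=(\xi_2,\dots,\xi_n,0)$. Let $e_n\in\C^n$ be the unit vector in the direction of $(1,2^{-1},\dots,2^{1-n})$, so that $\|A_ne_n\|\le2^{-n}$. Put $z=(n^{-2}e_n)_n$. Testing \eqref{e:kappa} with $e_n$ gives $\kappa(2^n)\ge\frac12n^{-4}$, so $\kappa$ decays more slowly than any power of $\tau$.

On the other hand, $\|e^{tA_n}\|\le e^{-t/2}\sum_{k<n}t^k/k!\le4^ne^{-t/4}$. Splitting the integral at $t=6n$, we find for the components $x_n$ of a solution that
$$
\int_0^\tau\|x_n(t)\|\,dt\le\sqrt{6n}\,\|x_n\|_{L^2(0,\tau)}+4\|x_n(0)\| .
$$
Multiplying by $n^{-2}$, summing and using the Cauchy--Schwarz inequality gives (I$_0$). So the OCP is strictly dissipative with a storage function of order $0$, and Proposition~\ref{p:conv}(a) fails without the boundedness assumption.
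\end{ex}

\section{Conclusion}
For every order $\theta\in[0,1]$, strict pre-dissipativity splits into the Lyapunov inequality \eqref{L} and the estimate \eqref{I} for the linear part of the cost. For strict dissipativity, exponential detectability takes the place of \eqref{L}. A Lagrange multiplier is needed exactly for storage functions that are Lipschitz near the steady state. Without a multiplier, the attainable regularity is determined by the penalty error $\kappa$, provided that a feedback makes the semigroup bounded (for $\theta>0$) or bounded analytic (for $\theta=0$). Outside these classes Theorem~\ref{t:main} still applies, but our conditions on $\kappa$ are only sufficient. Unbounded control operators and constraints have not been considered.

\appendix
\section{The frequency theorem}
The next lemma is the frequency theorem \cite{LY} in the case where the control operator is the identity. We include the standard variational proof.

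\begin{lem}\label{l:freq}
If \eqref{e:hautus} holds, then \eqref{L} holds with $m=\mu$.
\end{lem}
\begin{proof}
Let $\calX$ be the space of triples $(x_0,x,f)\in\calH\times L^2(0,\infty;\calH)^2$ such that $x$ is the mild solution of $\dot x=Ax+f$, $x(0)=x_0$. It is closed in the product space. Consider on $\calX$ the bounded quadratic form
$$
J=\int_0^\infty\big(\|Cx\|^2+\|f\|^2-\mu\|x\|^2\big)\,dt .
$$
Fix a real $\lambda$ above the growth bound of $T(\cdot)$. If $x_0=0$, extend $x$ and $f$ by zero to $\R$. Then $(\lambda-A)^{-1}x$ belongs to $H^1(\R;\calH)$, and its Fourier transform shows that $\hat x(\omega)\in\dom A$ and $(i\omega-A)\hat x(\omega)=\hat f(\omega)$ for almost every $\omega$. By \eqref{e:hautus} and Plancherel's theorem,
$$
J\ge\tfrac14\|f\|_{L^2}^2+\tfrac\mu2\|x\|_{L^2}^2\qquad\text{if }x_0=0 .
$$
The map $(x_0,x,f)\mapsto x_0$ has a bounded linear right inverse, given by $x(t)=e^{-\lambda t}T(t)x_0$ and $f=-\lambda x$. Hence $J$ has a unique minimizer for each prescribed $x_0$, and the minimizer depends linearly and boundedly on $x_0$. The minimal value is therefore $-\la Px_0,x_0\ra$ with some $P=P^*\in L(\calH)$. Using $f=0$ on $[0,t]$ and the minimizer afterwards, we obtain
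$$
\la PT(t)x_0,T(t)x_0\ra-\la Px_0,x_0\ra\le\int_0^t\big(\|CT(s)x_0\|^2-\mu\|T(s)x_0\|^2\big)\,ds .
$$
For $x_0\in\dom A$, dividing by $t$ and letting $t\to0$ gives \eqref{L}.
\end{proof}
\end{document}
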